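\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Distortion risk premiums from contaminated heavy-tailed losses: asymptotic normality and exact minimax error}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract}\medskip

\noindent Brahimi and Kenioua (2015) estimated a distortion premium from the t-Hill index of the $k$ largest losses, and stated a normal limit for clean samples. We let an adversary replace $m$ of the $n$ losses. For a family of estimators containing theirs, we find the limit law and the exact worst-case bias. In their range of parameters, the normal limit survives if and only if $m=o(\sqrt k)$. We then determine the minimax error among all estimators, with its constant, for $m=o(n)$ and in the infinite-variance, critical and finite-variance cases. Finally, we construct an estimator that uses neither $k$ nor $m$ and attains the minimax rate. In the critical and finite-variance cases it keeps the clean-data normal limit up to the largest $m$ for which any estimator can.

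\section{\textbf{Introduction}}

\noindent The premium of a heavy-tailed risk is driven by a few large claims, so a small number of wrong records can change its estimate considerably. We ask how many such records can be tolerated, and what they cost. Consider a non-negative loss with distribution function $F$, survival function $S=1-F$ and tail quantile function $Q(s)=F^{\leftarrow}(1-s)$. Its distortion premium (Wang, 1996) is
\begin{equation}
\Pi=\int_0^\infty\psi(S(x))\,dx=\int_0^1Q(s)\,d\psi(s).
\end{equation}
We take $\psi$ non-decreasing and concave, with $\psi(0)=0$ and $\psi(1)=1$, and continuously differentiable on $(0,1]$. At zero it is regularly varying with index $1/\rho$, $\rho\ge1$, and satisfies $s^2\psi''(s)=O(\psi(s))$. The proportional-hazards distortion $\psi(s)=s^{1/\rho}$, the dual-power distortion and the Wang transform are examples. The usual second-order condition on the loss is
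\begin{equation}\label{so}
\lim_{s\downarrow0}\frac{t^\gamma Q(st)/Q(s)-1}{A(s)}=\frac{t^\beta-1}{\beta},\qquad t>0.
\end{equation}
Here $\gamma>0$, $\beta\ge0$, the function $A$ tends to zero with eventually constant sign, and the limit is $\log t$ if $\beta=0$. We assume throughout that
\[
\delta:=1/\rho-\gamma>0,
\]
which makes $\Pi$ finite. Note that $\delta<1$. The empirical premium has a finite asymptotic variance if $\delta>1/2$ (Jones and Zitikis, 2003), and not if $\delta<1/2$.

For the second case, Peng (2001) estimated the mean by fitting a Pareto tail to the $k$ largest observations. Necir and Meraghni (2009) did so for the proportional-hazards premium. Later work treats more general functionals (Necir and Zitikis, 2011), bias reduction (Brahimi, Meddi and Necir, 2012; Deme, Girard and Guillou, 2013) and dependence (Ouadjed, 2018). To gain robustness, Brahimi and Kenioua (2015) replaced Hill's index by the t-Hill index of Fabi\'an (2001); see also Beran, Schell and Stehl\'{\i}k (2014). Their Theorem 3.1 states a normal limit for $\psi(s)=s^{1/\rho}$, $\gamma>1/2$ and continuously differentiable $Q$. All these limit theorems for premiums concern clean samples. Brahimi and Kenioua examine contamination by simulation.

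Two other lines of work are close to ours. For the tail index, Hall and Welsh (1984) found the minimax rate and Drees (2001) found sharp risk bounds, both for clean data. Bhattacharya, Kallitsis and Stoev (2019) retain that rate when $o(k)$ top order statistics are corrupted, provided the other order statistics are unchanged. For arbitrary replacements, results are available under a bounded moment of order $q$. The contamination then costs $(m/n)^{1-1/q}$; see Lugosi and Mendelson (2021) and Oliveira, Orenstein and Rico (2025) for the mean, and Mulumudi et al.\ (2026) for the conditional value-at-risk. These bounds do not use the Pareto shape of the tail.

Theorem \ref{T1} below extends the theorem of Brahimi and Kenioua to contaminated samples, general $\psi$, all $\delta>0$ and non-smooth $Q$. It also corrects their variance. Theorem \ref{T2} gives the exact asymptotic minimax error. For $\psi(s)=s^{1/\rho}$ its contamination term has order $(m/n)^{(\delta+\beta)/(1+\beta)}$. Theorem \ref{T3} attains the minimax rate without knowledge of $m$, and gives the sharp limit on $m$ for the clean-data normal law when $\delta\ge1/2$. The premium depends on the whole distribution, so these results do not follow from bounds for the tail index.

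Several ideas are borrowed. The criterion of Theorem \ref{T2} is that of Huber (1968). Measuring gross-error bias by the oscillation of an influence function is standard (Rieder, 1994). The duality between linear estimators and hardest pairs of alternatives follows Donoho (1994) and Drees (2001). The preliminary fit in Theorem \ref{T3} uses the minimum-distance principle of Donoho and Liu (1988).

Section \ref{s2} defines the estimators and Section \ref{s3} states the results. Comparisons with earlier procedures are in Section \ref{s4}, concluding notes in Section \ref{s5}, and proofs in Section \ref{s6}.\medskip

\noindent We write $\osc f=\sup f-\inf f$, $\|\cdot\|$ for the norm of $L^2(0,\infty)$, $\Phi$ for the standard normal distribution function, $\iota$ for the unit mass at $1$, and $U$ for a uniform variable on $(0,1)$.

\section{\textbf{Defining the estimators}}\label{s2}

\noindent Let $X_1,\dots,X_n$ be independent with law $F$. We observe $Y\in[0,\infty)^n$, where $Y_i\ne X_i$ for at most $m=m_n$ indices. An \emph{adversary} is any rule, possibly randomized, that produces such a $Y$ from $X$ and $F$. Let $S_Y$ be the empirical survival function of $Y$, and $Q_Y(s)=Y_{n-\lfloor ns\rfloor:n}$.

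\subsection{\textbf{Estimators with a sample fraction}}
Let $k\to\infty$ and $p=k/n\to0$. Extrapolating beyond $Y_{n-k:n}$ as in Weissman (1978) gives
\begin{equation}\label{est}
\widehat\Pi(Y)=Q_Y(p)\int_0^p(s/p)^{-\widehat\gamma}\,d\psi(s)+\int_p^1Q_Y(s)\,d\psi(s).
\end{equation}
We set it to zero when it is undefined or infinite. The estimator of Brahimi and Kenioua is (\ref{est}) with the t-Hill index
\begin{equation}\label{tH}
\widehat\gamma=\Big(\int_0^1\frac{Q_Y(p)}{Q_Y(pt)}\,dt\Big)^{-1}-1 .
\end{equation}
We also use weighted indices of the type of Cs\"org\H{o}, Deheuvels and Mason (1985),
\begin{equation}\label{wH}
\widehat\gamma=\int\log Q_Y(pt)\,\lambda(dt),
\end{equation}
where $\lambda$ is a finite signed measure with compact support in $(0,1]$, total mass zero and $\int\log(1/t)\lambda(dt)=1$. With (\ref{tH}) we associate the measure $\lambda(dt)=(1+\gamma)^2t^\gamma dt-(1+\gamma)\iota(dt)$ on $(0,1]$.

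In both cases the \emph{score} $\chi(u)=\int_{[u,1]}t^{-1}\lambda(dt)$ satisfies $\int_0^1\chi=0$ and $\int_0^1\chi(u)\log(1/u)\,du=1$. Every left-continuous step function with these two properties is the score of an index (\ref{wH}). Put
\[
\phi_0(u)=\frac{u^{\delta-1}}{1-\delta},\qquad
\phi(u)=\begin{cases}\dfrac1{\delta(1-\delta)}+\dfrac{\chi(u)}{\delta^2},&0<u\le1,\\[2mm] \phi_0(u),&u>1.\end{cases}
\]
The function $\phi$ measures the influence of an observation of descending rank about $ku$. Let $\mathcal L$ be the span of $1$ and $\log u$. The two conditions on $\chi$ are equivalent to
\begin{equation}\label{orth}
\int_0^\infty(\phi-\phi_0)\,\ell=0\qquad\text{for all }\ell\in\mathcal L .
\end{equation}

\subsection{\textbf{An estimator without a sample fraction}}
Uniform statements need a quantitative tail condition. Fix $\beta,L>0$, a rectangle $\Theta=[c_1,c_2]\times[\gamma_1,\gamma_2]\subset(0,\infty)\times(0,1/\rho)$ and $x_0>c_2$. For $\theta=(c,\gamma)$ let $S_\theta(x)=(x/c)^{-1/\gamma}$. Following Hall and Welsh (1984), let $\mathcal F$ consist of the laws on $[0,\infty)$ for which, with some $\theta\in\Theta$,
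\begin{equation}\label{hall}
S(x)=\int_0^{S_\theta(x)}(1+\zeta(v))\,dv\quad(x\ge x_0),\qquad|\zeta(v)|\le Lv^\beta .
\end{equation}
Nothing is assumed below $x_0$. Let $\widehat\theta$ be a measurable minimizer over $\Theta$ of the continuous function
\[
M(\theta)=\sup_{x\ge x_0}\big\{|S_Y(x)-S_\theta(x)|-2LS_\theta(x)^{1+\beta}\big\}.
\]
For $x<x_0$ put $\check S(x)=S_Y(x)$. For $x\ge x_0$ let $\check S(x)$ be the point nearest to $S_Y(x)$ in the interval with end points $S_{\widehat\theta}(x)\pm2LS_{\widehat\theta}(x)^{1+\beta}$. Our second estimator, which involves neither $k$ nor $m$, is
\begin{equation}\label{ad}
\check\Pi=\int_0^\infty\psi(\check S(x))\,dx .
\end{equation}

\section{\textbf{Asymptotic distribution and optimality}}\label{s3}

\noindent Define
\[
a(p)=\frac\gamma\rho\,\psi(p)Q(p),\qquad K(v)=\int_0^{Q(v)}\psi'(S(x))\,dx,\qquad\sigma^2(p)=\Var K(U\vee p),
\]
and
\[
\tau_n=\begin{cases}\|\phi\|\,a(p)/\sqrt k,&\delta<1/2,\\ \sigma(p)/\sqrt n,&\delta\ge1/2,\end{cases}
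\qquad b=\frac{1+\beta}\gamma\int_0^1(\phi-\phi_0)(u)\frac{u^\beta-1}\beta\,du .
\]
If $\delta>1/2$, then $\sigma^2(p)$ tends to $\Var K(U)$, the asymptotic variance of the empirical premium for clean data. Suprema over $Y$ run over all samples with at most $m$ replacements, and statements about them are in outer probability.

\begin{theorem}\label{T1}
Let $F$ satisfy \eqref{so} with $0<\gamma<1/\rho$. Let $k\to\infty$, $k/n\to0$ and $m=o(k)$, and let $\widehat\gamma$ be \eqref{tH} or \eqref{wH}. There are variables $N_n\overset d\to\mathcal N(0,1)$ such that, for either sign,
\begin{align*}
\sup_Y\pm\big(\widehat\Pi(Y)-\Pi\big)={}&\pm\big\{\tau_nN_n+b\,a(p)A(p)\big\}+a(p)\frac mk\osc\phi\\
&+o_P\Big(\tau_n+a(p)\Big\{\frac mk+|A(p)|\Big\}\Big).
\end{align*}
If $a(p)A(p)=o(\tau_n)$, then $(\widehat\Pi(Y)-\Pi)/\tau_n\overset d\to\mathcal N(0,1)$ under every adversary if and only if $m=o(k\tau_n/a(p))$. For $\delta<1/2$ this condition is $m=o(\sqrt k)$.
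\end{theorem}

We next consider all estimators. Call a sequence $F_n\in\mathcal F$ \emph{convergent} if its parameters $\theta_n=(c_n,\gamma_n)$ converge. For such a sequence, $\gamma$ and $\delta$ refer to the limit, while $S,Q,K,\sigma$ and $\Pi$ refer to $F_n$. Since $\Theta$ is compact, statements about all convergent sequences express uniformity over $\mathcal F$.

Let $m=o(n)$, and suppose that $m/n^{\beta/(1+2\beta)}$ has a limit in $[0,\infty]$. This can always be arranged along subsequences. Put
\begin{gather*}
p_n=\max\big\{n^{-1/(1+2\beta)},(m/n)^{1/(1+\beta)}\big\},\qquad\Delta_n=a(p_n)p_n^\beta,\\
\kappa=\lim\,(np_n^{1+2\beta})^{-1/2},\qquad r=\lim m/(np_n^{1+\beta}),
\end{gather*}
so that $\max(\kappa,r)=1$. For $T>0$ and a step score $\chi$ write $\phi^{T,\chi}(u)=T^{\delta-1}\phi(u/T)$. Define
\begin{equation}\label{R}
\begin{gathered}
J_\delta(\varphi;y,r)=y\|\varphi\|+L\int_0^\infty u^\beta|\varphi-\phi_0|\,du+r\osc\varphi,\\
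R_\delta(y,r)=\inf_{T,\chi}J_\delta(\phi^{T,\chi};y,r).
\end{gathered}
\end{equation}
For $\delta\ge1/2$ only $y=0$ is used, and the first term is omitted. The three terms account for sampling error, departure from the Pareto tail and contamination. Fix $0<\alpha<1/2$, let $z=\Phi^{-1}(1-\alpha)$, and set
\[
w_n=\begin{cases}\Delta_nR_\delta(z\kappa,r),&\delta<1/2,\\ z\,\sigma(p_n)/\sqrt n+\Delta_nR_\delta(0,r),&\delta\ge1/2.\end{cases}
\]
The next theorem shows that $w_n$ is the smallest margin for which the probabilities of overpricing and of underpricing can both be kept at $\alpha$.

\begin{theorem}\label{T2}
Let $0<\eta<1$.

\emph{(a)} There is an estimator $\Pi_n^*$, a data-dependent convex combination of finitely many estimators \eqref{est}, such that for every convergent sequence in $\mathcal F$ and every adversary,
\[
\limsup_{n\to\infty}\ \max_\pm\ \PP\big\{\pm(\Pi_n^*-\Pi)>(1+\eta)w_n\big\}\le\alpha .
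\]

\emph{(b)} Let $F_0$ have survival function $S_\theta$ on $[x_0,\infty)$, with $\theta$ interior to $\Theta$. There are two sequences $F_n^\pm\in\mathcal F$ with parameters tending to $\theta$, and adversaries for them, such that every sequence of estimators $\overline\Pi_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_\pm\ \PP_{F_n^\pm}\big\{\mp(\overline\Pi_n-\Pi)>(1-\eta)w_n\big\}>\alpha .
\]
Both sequences tend to $F_0$ in total variation, and have the same $\Delta_n$, $\sigma(p_n)$ and $w_n$ as $F_0$ up to factors $1+o(1)$.
\end{theorem}

The estimator $\Pi_n^*$ uses $m$. The estimator (\ref{ad}) does not.

\begin{theorem}\label{T3}
For every convergent sequence in $\mathcal F$ we have $\sup_Y|\check\Pi-\Pi|=O_P(w_n)$. If $\delta\ge1/2$ and
\begin{equation}\label{thr}
\Delta_n=o\big(\sigma(p_n)/\sqrt n\big),
\end{equation}
then under every adversary
\begin{equation}\label{eff}
\sqrt n\,(\check\Pi-\Pi)/\sigma(p_n)\overset d\to\mathcal N(0,1).
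\end{equation}
Conversely, suppose that $\delta\ge1/2$ and that \eqref{thr} fails at a law $F_0$ as in Theorem \ref{T2}(b). Then, for small $\eta$, no estimator satisfies \eqref{eff} along both sequences $F_n^\pm$ under every adversary, even if it knows $m$.
\end{theorem}

\section{\textbf{Comparative study}}\label{s4}

\noindent In this section $\psi(s)=s^{1/\rho}$ and $F$ is fixed.

\subsection{\textbf{Performance of the t-Hill premium}}
Let $\delta<1/2$, $\sqrt kA(p)\to0$ and $m=o(\sqrt k)$. Evaluating $\|\phi\|$ in Theorem \ref{T1} gives
\[
\frac{\sqrt n\,(\widehat\Pi-\Pi)}{p^{1/\rho-1/2}Q(p)}\overset d\to
\mathcal N\Big(0,\ \frac{\gamma^2}{\rho^2}\Big\{\frac1{\delta^4}\int_0^1\chi^2+\frac1{\delta^2(1-2\delta)}\Big\}\Big).
\]
The t-Hill score is $\chi(u)=(1+\gamma)\{1-(1+\gamma)u^\gamma\}/\gamma$, for which
\[
\int_0^1\chi^2=\frac{(1+\gamma)^2}{1+2\gamma},\qquad\delta^2\osc\phi=\frac{(1+\gamma)^2}\gamma .
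\]
The variance thus has a pole of order four at $\rho\gamma=1$. The expression printed by Brahimi and Kenioua (2015) has a pole of order two and should be replaced by this one. At $\rho=1$ and $\gamma=3/4$ it gives about $25.4$ instead of $194.4$.

For $1/2<\gamma<1$ the two t-Hill constants exceed $9/8$ and $4$. A trimmed mean of log-excesses, of the kind considered by Brazauskas and Serfling (2000), improves both. Take
\[
\lambda(dt)=\frac{\one_{[e^{-3},1]}(t)\,dt-(1-e^{-3})\iota(dt)}{1-4e^{-3}} .
\]
Its constants are $(1-6e^{-3}-e^{-6})/(1-4e^{-3})^2<1.09$ and $3/(1-4e^{-3})<3.75$. Moreover, no rescaling of the t-Hill influence function attains $R_\delta(z\kappa,r)$; this is shown after Proposition \ref{P2}.

\subsection{\textbf{Comparative robustness}}
The minimax error has order
\[
w_n\asymp\Big(\frac mn\Big)^{\frac{\delta+\beta}{1+\beta}}+
\begin{cases}n^{-(\delta+\beta)/(1+2\beta)},&\delta<1/2,\\ (\log n/n)^{1/2},&\delta=1/2,\\ n^{-1/2},&\delta>1/2.\end{cases}
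\]
For the mean, moment bounds give contamination exponents $1-1/q<\delta$, whereas $(\delta+\beta)/(1+\beta)>\delta$. The gain comes from the Pareto structure in (\ref{hall}). Condition (\ref{thr}) reads
\[
m=o\big(n^{\frac{2\delta+\beta-1}{2\delta+2\beta}}\big)\ \ (\delta>1/2),\qquad
m=o\big(n^{\frac\beta{1+2\beta}}(\log n)^{\frac{1+\beta}{1+2\beta}}\big)\ \ (\delta=1/2).
\]
For example, take the mean with $\gamma=1/3$ and $\beta=1$. Then $\check\Pi$ has the limit law of the clean sample mean under any $o(n^{2/5})$ replacements. The moment bounds make contamination negligible only if $m=o(n^{1/4})$.

\section{\textbf{Concluding notes}}\label{s5}

\noindent We have found the exact effect of replaced observations on the t-Hill premium, and the least error that any estimator can achieve in their presence. The upper bounds also cover mixtures $(1-\epsilon_n)F+\epsilon_nH$ with $\epsilon_n\to0$ and $n\epsilon_n\to\infty$, on taking a suitable $m\sim n\epsilon_n$. Theorems \ref{T2} and \ref{T3} treat the class $\mathcal F$ as known. We do not claim that $\check\Pi$ attains the exact constant outside the range of (\ref{eff}). All results are asymptotic, and we have not studied small samples.

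\section{\textbf{Proofs}}\label{s6}

\noindent We handle two settings together.
\begin{itemize}
\item[(I)] $F$ is fixed and satisfies (\ref{so}), $\gamma_n=\gamma$, and $\omega_n=k^{-1/2}+m/k+|A(p)|$.
\item[(II)] $F_n$ is a convergent sequence in $\mathcal F$, and $\omega_n=k^{-1/2}+m/k+p^\beta$.
\end{itemize}
Bounds are for large $n$, $\varepsilon>0$ is arbitrarily small, and $C$ is a generic constant. All $o_P$ and $O_P$ terms are uniform in $Y$. We first collect some facts that hold whenever $p\to0$ and $np\to\infty$.\medskip

\noindent\emph{The distortion.} Concavity and Taylor's formula give, for $y\in[0,1]$,
\begin{equation}\label{psi}
\begin{aligned}
|\psi(y)-\psi(s)|&\le\psi(s)\,|y/s-1|&&(0<s\le1),\\
|\psi(y)-\psi(s)-\psi'(s)(y-s)|&\le C\psi(s)(y/s-1)^2&&(0<s\le s_0),
\end{aligned}
\end{equation}
for some $s_0>0$. When $|y/s-1|>1/2$, the second bound follows from the first. For $s>s_0$ the second left-hand side is uniformly $o(|y-s|)$. By the monotone density theorem, $s\psi'(s)/\psi(s)\to1/\rho$. Potter's bound gives $\psi(st)/\psi(s)\le Ct^{1/\rho}(t^\varepsilon\vee t^{-\varepsilon})$ for $s,st\le1$.\medskip

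\noindent\emph{The quantiles.} Let $d_n(t)=\log\{t^{\gamma_n}Q(pt)/Q(p)\}$. In (I), Theorem 2.3.9 of de Haan and Ferreira (2006) provides $A_0\sim A$ such that, for $p$ and $pt$ small enough,
\begin{equation}\label{dI}
\Big|\frac{e^{d_n(t)}-1}{A_0(p)}-\frac{t^\beta-1}\beta\Big|\le\varepsilon t^\beta(t^\varepsilon\vee t^{-\varepsilon}).
\end{equation}
In (II), put $\bar\zeta(s)=s^{-1}\int_0^s\zeta$. Then $|\bar\zeta(s)|\le Ls^\beta$ and $|\bar\zeta'(s)|\le2Ls^{\beta-1}$. Inverting (\ref{hall}) gives, uniformly for bounded $t$,
\begin{equation}\label{dII}
d_n(t)=\gamma_n\{\bar\zeta(pt)-\bar\zeta(p)\}+O(p^{2\beta}).
\end{equation}
In both settings, therefore, $d_n/\omega_n$ is bounded and asymptotically equicontinuous on compact subsets of $(0,\infty)$. Using also Potter's bound for $Q$,
\begin{equation}\label{dom}
e^{|d_n(t)|}-1\le C\omega_nt^{-\varepsilon},\qquad0<t\le1 .
\end{equation}

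The function $\psi'(S(x))$ is regularly varying with index $(1-1/\rho)/\gamma_n\ge0$. Karamata's theorem and Potter's bound yield $a(pu)/a(p)\to u^\delta$ and
\begin{gather}
\frac{pK(pu)}{a(p)}\to\phi_0(u),\qquad\frac{pK(pu)}{a(p)}\le Cu^{\delta-1}(u^\varepsilon\vee u^{-\varepsilon})\quad(pu<1),\label{K}\\
\int_0^{Q(p)}\frac{\psi(S)}S\,dx\le C\frac{a(p)}p,\qquad\int_{Q(p)}^\infty\psi(S)\Big(\frac pS\Big)^\varepsilon dx\le Ca(p).\label{kar}
\end{gather}
The constants do not depend on the sequence $p$. In (II) these statements follow from the substitution $x=c_nv^{-\gamma_n}$. Indeed, uniformly over $\mathcal F$, we have $S/S_\theta\to1$ at infinity, and $S$ is bounded away from zero on bounded intervals.

Next, $\int_0^1K\le\Pi=O(1)$ and $a(p)/p\to\infty$. Since $K$ is non-increasing,
\[
\sigma^2(p)\ge\tfrac12\int_p^{1/2}\{K(v)-K(1/2)\}^2dv,
\]
so $\liminf\sigma(p)>0$. If $\delta<1/2$, then $a(p)^2/p\to\infty$, and $\sigma^2(p)=O(a(p)^2/p)$ by (\ref{K}). If $\delta\ge1/2$, then $\int_1^\infty\phi_0^2=\infty$, and Fatou's lemma gives the first of the relations
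\begin{equation}\label{big}
a(p)^2/p=o(\sigma^2(p)),\qquad\sigma(Tp)\sim\sigma(p)\quad\text{for fixed }T>0 .
\end{equation}
The second follows because $K(U\vee p)-K(U\vee Tp)$ has second moment $O(a(p)^2/p)$. In all cases, $n^{-1/2}+a(p)/\sqrt k=O(\tau_n)$.\medskip

\noindent\emph{The sample.} Write $X_i=Q(U_i)$ with independent uniform $U_i$. Let $\mathbb U_n$ be their empirical distribution function, and $\G f=n^{-1}\sum f(U_i)-\int_0^1f$. Summing the maximal inequality $E\sup_{v\le s}|\mathbb U_n(v)-v|^2\le Cs/n$ over the blocks ending at $s=2^jp$ gives
\begin{equation}\label{W}
\sup_{0<v<1}\frac{|\mathbb U_n(v)-v|}{(1\vee v/p)^{3/4}}=O_P\big(\sqrt{p/n}\big).
\end{equation}
From (\ref{psi}), (\ref{kar}) and $E(S_X-S)^2\le S/n$ we obtain
\begin{equation}\label{lin}
\int_0^{Q(p)}\{\psi(S_X)-\psi(S)\}dx=\G K(\cdot\vee p)+O_P\Big(\frac{a(p)}{np}\Big)+o_P(n^{-1/2}).
\end{equation}
The last term comes from the bounded interval $\{S>s_0\}$ and does not depend on $p$. By (\ref{W}), with probability tending to one $S_X\ge S/2$ on $[0,Q(p))$. Since $|S_Y-S_X|\le m/n$, on this event (\ref{psi}) and (\ref{kar}) give
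\begin{equation}\label{con}
\int_0^{Q(p)}|\psi(S_Y)-\psi(S_X)|\,dx\le Ca(p)\frac m{np}.
\end{equation}

\begin{proposition}\label{P1}
In either setting let $m=o(k)$. Then $\widehat\gamma-\gamma_n=O_P(\omega_n)$ and
\[
\widehat\Pi(Y)-\Pi=\G\xi_n+a(p)\{B_n+I_n(Y)\}+o_P\big(a(p)\omega_n+n^{-1/2}\big),
\]
where the terms have the following properties.
\begin{itemize}
\item[(i)] $\xi_n$ is non-random, $\sup|\xi_n|=O(a(p)/p)$ and $\Var\xi_n(U)\sim n\tau_n^2$.
\item[(ii)] $B_n=bA(p)+o(\omega_n)$ in \emph{(I)}, and $|B_n|\le Lp^\beta\int u^\beta|\phi-\phi_0|\,du+o(\omega_n)$ in \emph{(II)}.
\item[(iii)] $|I_n(Y)|\le(m/k)\osc\phi$. For each sign and each $\varepsilon>0$, some adversary achieves $\pm I_n\ge(m/k)(\osc\phi-\varepsilon)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: ranks.} List the clean values and the inserted values together in decreasing order. Ties may be listed in any order, and all estimates are uniform in this choice. For $0<t<n/k$, consider the entry that is the $j$th member of $Y$ in the list, where $j=\lfloor kt\rfloor+1$. Its value is $Q_Y(pt)$. Let $m^+(t)$ and $m^-(t)$ count the inserted and the deleted values up to and including that entry, and put $m^\pm(t)=m$ for $t\ge n/k$. Both functions are non-decreasing, with values in $\{0,\dots,m\}$. Exactly $i=j-m^+(t)+m^-(t)$ clean values occur up to that entry. Hence, whenever $1\le i<n$,
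\[
Q(U_{i+1:n})\le Q_Y(pt)\le Q(U_{i:n}).
\]

The tail empirical process $W_n(t)=\sqrt k\{\mathbb U_n(pt)/p-t\}$ converges weakly to Brownian motion on bounded intervals. By inversion, asymptotic equicontinuity and $m=o(k)$, both $U_{i:n}/p$ and $U_{i+1:n}/p$ equal $t-D(t)+o_P(k^{-1/2})$, where
\[
D(t)=W_n(t)/\sqrt k+\{m^+(t)-m^-(t)\}/k .
\]
The equicontinuity of $d_n/\omega_n$ now gives, uniformly on compact subsets of $(0,\infty)$,
\begin{equation}\label{loc}
\log\frac{Q_Y(pt)}{Q(pt)}=\frac{\gamma D(t)}t+o_P(\omega_n).
\end{equation}

\emph{Step 2: the index.} We claim that
\begin{equation}\label{gam}
\widehat\gamma-\gamma_n=\int\{\gamma D(t)/t+d_n(t)\}\lambda(dt)+o_P(\omega_n).
\end{equation}
For (\ref{wH}) this is immediate from (\ref{loc}). For (\ref{tH}) we must also control small $t$. If $0<t_0<1/2$, Fubini's theorem gives
\[
\int_0^{t_0}\Big|\frac{Q(p)}{Q_Y(pt)}-\frac{Q(p)}{Q(pt)}\Big|dt
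=\frac{Q(p)}p\int_0^\infty\frac{|S_Y\wedge t_0p-S\wedge t_0p|}{x^2}\,dx .
\]
With probability tending to one, the integrand vanishes for all $Y$ when $x<Q(2t_0p)$. For other $x$ we have $S\le p$, so $|S_Y-S|=O_P(p\omega_n)$ by (\ref{W}). The display is therefore at most $t_0^\gamma O_P(\omega_n)$, with an $O_P$ factor free of $t_0$. Apply (\ref{loc}) on $[t_0,1]$, use (\ref{dom}), and let $t_0\downarrow0$. The integral in (\ref{tH}) becomes
\[
\frac{1+\gamma D(1)}{1+\gamma_n}-\int_0^1t^\gamma\{\gamma D(t)/t+d_n(t)\}\,dt+o_P(\omega_n).
\]
Taking the reciprocal proves (\ref{gam}).

\emph{Step 3: the extrapolated part.} Define
\[
\mu(dt)=\delta^{-2}\lambda(dt)+\delta^{-1}\iota(dt)+t^{\delta-1}\one_{\{t>1\}}dt,\qquad\nu(dt)=\mu(dt)-t^{\delta-1}dt .
\]
The measure $\nu$ lives on $(0,1]$ and has mass zero. Moreover,
\begin{equation}\label{mu}
\int_{[u,\infty)}\frac{\mu(dt)}t=\phi(u),\qquad\int_{[u,\infty)}\frac{\nu(dt)}t=\phi(u)-\phi_0(u).
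\end{equation}
The first term of (\ref{est}), minus $\int_0^pQ\,d\psi$, equals
\[
\psi(p)Q(p)\int_0^1\Big\{\frac{Q_Y(p)}{Q(p)}t^{-\widehat\gamma}-t^{-\gamma_n}e^{d_n(t)}\Big\}\frac{p\psi'(pt)}{\psi(p)}\,dt .
\]
The last factor tends to $t^{1/\rho-1}/\rho$ and is at most $Ct^{1/\rho-1-\varepsilon}$. By Taylor's formula, (\ref{dom}) and dominated convergence, the expression is
\[
\frac{a(p)}\gamma\Big\{\frac{\gamma D(1)}\delta+\frac{\widehat\gamma-\gamma_n}{\delta^2}-\int_0^1t^{\delta-1}d_n(t)\,dt+o_P(\omega_n)\Big\}.
\]
Since $d_n(1)=0$, formula (\ref{gam}) turns this into
\begin{equation}\label{tail}
a(p)\Big\{\int_{(0,1]}D(t)\frac{\mu(dt)}t+B_n+o_P(\omega_n)\Big\},\qquad B_n=\frac1\gamma\int d_n\,d\nu .
\end{equation}
In (I), relations (\ref{dI}), (\ref{dom}) and (\ref{mu}) give $B_n=bA(p)+o(\omega_n)$. In (II), relations (\ref{dII}) and (\ref{mu}) give $B_n=\int_0^1\zeta(pu)(\phi-\phi_0)(u)\,du+o(\omega_n)$. This proves (ii).

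\emph{Step 4: the empirical part.} We have
\[
\int_p^1(Q_X-Q)\,d\psi=\int_0^\infty\{\psi(S_X\vee p)-\psi(S\vee p)\}\,dx .
\]
This differs from the integral in (\ref{lin}) only on the interval between $Q_X(p)$ and $Q(p)$, whose length is $o_P(Q(p))$. There $p$ lies between $S_X$ and $S$, so the integrands differ by at most $|S_X-S|\psi(p)/p=O_P(\psi(p)/\sqrt k)$. Hence
\begin{equation}\label{b1}
\int_p^1(Q_X-Q)\,d\psi=\G K(\cdot\vee p)+o_P\big(a(p)\omega_n+n^{-1/2}\big).
\end{equation}

For fixed $T>2$, apply (\ref{loc}) to both $Y$ and $X$ on $[1,T]$. With probability tending to one, $Q_Y(Tp)$ and $Q_X(Tp)$ are at most $Q(Tp/2)$. Then (\ref{con}) at the level $Tp/2$ bounds $|\int_{Tp}^1(Q_Y-Q_X)d\psi|$ by $CT^{\delta-1}a(p)m/k$. Letting $T\to\infty$,
\begin{equation}\label{b2}
\int_p^1(Q_Y-Q_X)\,d\psi=a(p)\int_1^\infty\frac{m^+(t)-m^-(t)}k\,t^{\delta-2}dt+o_P(a(p)\omega_n).
\end{equation}
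Adding (\ref{tail}), (\ref{b1}) and (\ref{b2}) gives the expansion, with
\begin{gather*}
\xi_n(v)=K(v\vee p)+\frac{a(p)}p\{\phi(v/p)-\phi_0(1)\}\one_{\{v\le p\}},\\
I_n(Y)=\frac1k\int\{m^+(t)-m^-(t)\}\frac{\mu(dt)}t .
\end{gather*}

\emph{Step 5: properties (i) and (iii).} The bound on $\xi_n$ is clear from (\ref{K}). If $\delta<1/2$, then $p\xi_n(pu)/a(p)$, extended by zero for $u\ge1/p$, tends to $\phi$ in $L^2$ by (\ref{K}), and $E\xi_n(U)=O(1)$. If $\delta\ge1/2$, the second term of $\xi_n$ is negligible by (\ref{big}). This proves (i).

Each of $m^\pm$ is a sum of $m$ indicators of half-lines, possibly empty. By (\ref{mu}), the integral of such an indicator against $\mu(dt)/t$ is $\phi(u)$, $\phi(u+)$ or $0=\phi(\infty)$. All these numbers lie in $[\inf\phi,\sup\phi]$, which gives the bound in (iii).

For the converse, take distinct continuity points $u,u'$ of $\phi$. Replace the observations of descending ranks $\lfloor ku'\rfloor+1,\dots,\lfloor ku'\rfloor+m$ by copies of the one of rank $\lfloor ku\rfloor$, listed next to it. Outside shrinking neighbourhoods of $u$ and $u'$ we have $m^+(t)=m\one_{\{t>u\}}$ and $m^-(t)=m\one_{\{t>u'\}}$. Thus $I_n=(m/k)\{\phi(u)-\phi(u')+o(1)\}$, and $\phi(u)-\phi(u')$ can be made arbitrarily close to $\pm\osc\phi$.
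\end{proof}

The lower bound needs a dual form of (\ref{R}). Let $\mathcal H(y,r)$ be the set of functions $h=g+e$ on $(0,\infty)$ such that
\[
\|g\|\le y,\qquad\int e^+\le r,\qquad\int e^-\le r,\qquad|h-\ell|\le Lu^\beta\ \text{ for some }\ell\in\mathcal L .
\]
Here $e^\pm$ are the positive and negative parts of $e$. Since $|\ell(u)|\le Lu^\beta$ for large $u$, the truncation $h\one_{(0,T]}$ remains in $\mathcal H(y,r)$ for large $T$.

\begin{proposition}\label{P2}
Let $y,r\ge0$, and suppose $\delta<1/2$ or $y=0$. Then
\[
R_\delta(y,r)=\max_{h\in\mathcal H(y,r)}\int_0^\infty h\phi_0 .
\]
For fixed $(y,r)\ne(0,0)$ this is a positive continuous function of $\delta$.
\end{proposition}

\begin{proof}
Let $h\in\mathcal H(y,r)$ and $\varphi=\phi^{T,\chi}$. By (\ref{orth}) and $\inf\varphi\le0\le\sup\varphi$,
\begin{equation}\label{weak}
\int h\phi_0=\int g\varphi+\int(h-\ell)(\phi_0-\varphi)+\int e\varphi\le J_\delta(\varphi;y,r).
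\end{equation}

For the reverse inequality, divide $(0,j]$ into cells of length $2^{-j}$. Let $\mathcal S_j$ be the space of step functions on these cells, extended by zero, and let $P_j$ denote averaging over cells. Minimize
\[
y\|\varphi\|+L\int_0^ju^\beta|\varphi-\phi_0|\,du+r\osc\varphi
\]
over $\varphi\in\mathcal S_j$, subject to $\int_0^j(\varphi-\phi_0)\ell=0$ for all $\ell\in\mathcal L$. This finite-dimensional convex problem is feasible and coercive, so it has a solution $\varphi_j$.

The three terms are the maxima of $\int g\varphi$, $\int_0^j\zeta(\phi_0-\varphi)$ and $\int e\varphi$ over $\|g\|\le y$, $|\zeta|\le Lu^\beta$ and $\int e^\pm\le r$, with $g,e\in\mathcal S_j$. The subgradient condition at $\varphi_j$ supplies maximizers $g_j,\zeta_j,e_j$ and a multiplier $\ell_j\in\mathcal L$ such that $h_j=\ell_j+\zeta_j$ satisfies $P_jh_j=g_j+e_j$ on $(0,j]$. The minimum therefore equals
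\[
\int_0^jh_j\varphi_j+\int_0^jh_j(\phi_0-\varphi_j)=\int_0^jh_j\phi_0 .
\]
The function $\varphi_j+\phi_0\one_{(j,\infty)}$ has the form $\phi^{j,\chi}$. Put $\varrho(T)=y\|\phi_0\one_{(T,\infty)}\|+r\phi_0(T)$, omitting the first term if $y=0$. Then $\varrho(T)\to0$ and
\[
R_\delta(y,r)\le\int_0^jh_j\phi_0+\varrho(j).
\]

The integrals of $\ell_j$ over $(0,1]$ and $(1,2]$ are bounded, so its coefficients are bounded. Along a subsequence, $\ell_j$ converges, $\zeta_j/u^\beta$ converges weak-$*$ in $L^\infty$, and $g_j$ converges weakly in $L^2$ to some $g$. Then $h_j$ and $P_jh_j$ converge weakly in each $L^2(0,T)$ to the same function $h$. Hence $e_j\to h-g$ weakly there, and $h\in\mathcal H(y,r)$. For each integer $T\ge1$,
\[
\int_0^Th_j\phi_0\to\int_0^Th\phi_0,\qquad
\int_T^jh_j\phi_0=\int_T^j(g_j+e_j)\phi_0+O(j^{1+\beta}2^{-j})\le\varrho(T)+o(1).
\]
Letting $T\to\infty$ gives $R_\delta(y,r)\le\int h\phi_0$, as required.

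As an infimum of continuous functions of $\delta$, $R_\delta$ is upper semicontinuous. It is also the supremum of $\int h\phi_0$ over the $h\in\mathcal H(y,r)$ with bounded support, so it is lower semicontinuous. The choice $h=(\varepsilon-Lu^\beta)^+$ with small $\varepsilon$ shows that it is positive.
\end{proof}

Inequality (\ref{weak}) also holds for a rescaled t-Hill function $\varphi$, and for $(y,r)\ne(0,0)$ it is strict. If $r>0$, this is because $\varphi<\sup\varphi$ everywhere. If $r=0$, equality would make $h$ a positive multiple of $\varphi$ that equals $\ell+Lu^\beta$ near zero. Boundedness would force $\ell$ to be constant, so $h$ would increase near zero, whereas $\varphi$ decreases. This proves the last assertion of Section 4.1.

\subsection{\textbf{Proof of Theorem \ref{T1}}}
Put $N_n=\G\xi_n/\tau_n$. By Proposition \ref{P1}(i), its variance tends to one and its summands are bounded by $Ca(p)/(k\tau_n)=O(k^{-1/2})$. Lindeberg's theorem gives $N_n\overset d\to\mathcal N(0,1)$. Parts (ii) and (iii) give the expansion, since $n^{-1/2}+a(p)/\sqrt k=O(\tau_n)$.

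Now let $a(p)A(p)=o(\tau_n)$. If $a(p)m/(k\tau_n)\to0$, the standardized error is $N_n+o_P(1)$ uniformly in $Y$. Otherwise, along a subsequence, the adversary in (iii) adds to $N_n$ a term that exceeds a positive constant with probability tending to one. The standard normal limit then fails.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{T2}}}
If $\delta\ge1/2$ and $\kappa>0$, then (\ref{big}) gives $\Delta_n=o(\sigma(p_n)/\sqrt n)$. In the remaining cases the factor $R_\delta$ in $w_n$ is positive. Therefore, in all cases,
\begin{equation}\label{ord}
\Delta_n+n^{-1/2}+\sigma(p_n)/\sqrt n=O(w_n).
\end{equation}

\noindent\emph{Part (a).} To a pair $(T,\chi)$ attach the estimator (\ref{est}) with $k=\lfloor Tnp_n\rfloor$ and score $\chi$. Then $\omega_n\asymp p_n^\beta$. By Proposition \ref{P1} and rescaling, its error is $\G\xi_n$ plus a term whose absolute value is at most
\[
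\Delta_nJ_\delta(\phi^{T,\chi};0,r)+o_P(w_n).
\]
Up to $o(w_n)$, the standard deviation of $\G\xi_n$ is $\Delta_n\kappa\|\phi^{T,\chi}\|$ if $\delta<1/2$, and $\sigma(p_n)/\sqrt n$ otherwise.

If $\kappa=0$ or $\delta<1/2$, call the pair \emph{good at} $\delta$ when
\[
J_\delta(\phi^{T,\chi};z\kappa,r)<(1+\eta/2)R_\delta(z\kappa,r).
\]
If $\kappa>0$ and $\delta\ge1/2$, call every pair good. Each $\delta$ has a good pair. For a good pair, $z$ times the standard deviation plus the deterministic part of the bound above is at most $(1+\eta/2+o(1))w_n$.

The set of $\delta$ at which a given pair is good is open. This follows from Proposition \ref{P2}, except at $\delta=1/2$ when $\kappa>0$. In that case let $\delta\uparrow1/2$, so that $V_\delta=\|\phi_0\one_{(1,\infty)}\|\to\infty$. Then $J_\delta\le z\kappa V_\delta+O(1)$. The function $z\kappa\phi_0\one_{(1,\infty)}/V_\delta$ eventually lies in $\mathcal H(z\kappa,r)$, so $R_\delta\ge z\kappa V_\delta$. Thus the pair is good near $1/2$.

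By compactness, finitely many such open sets cover the range of $\delta$ over $\Theta$. Let $\widehat\Pi_j$ be the corresponding estimators and $(\pi_j)$ a subordinate continuous partition of unity. Let $\widetilde\delta$ be the projection on that range of $1/\rho-\widetilde\gamma$, where $\widetilde\gamma$ is the t-Hill index with $k=\lfloor np_n\rfloor$. Define
\[
\Pi_n^*=\sum_j\pi_j(\widetilde\delta)\,\widehat\Pi_j .
\]
Uniformly in $Y$, we have $\widetilde\delta\to\delta$ in probability and $\widehat\Pi_j-\Pi=O_P(w_n)$. The weights may therefore be replaced by $\pi_j(\delta)$ at a cost $o_P(w_n)$, after which only good pairs occur.

The variable $\sum_j\pi_j(\delta)\G\xi_{n,j}/w_n$ is a centred sum of independent, uniformly small terms. Its standard deviation is at most the weighted sum of the individual ones. Every subsequence thus has a further subsequence along which it tends to $\mathcal N(0,\varsigma^2)$ for some $\varsigma\ge0$. Along it, the rest of $(\Pi_n^*-\Pi)/w_n$ has absolute value at most $1+\eta/2-z\varsigma+o_P(1)$. This proves (a).\medskip

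\noindent\emph{Part (b).} Write $p=p_n$ and $\omega=p^\beta$, and let $Q,K,\sigma,w_n$ refer to $F_0$. Choose $0<\vartheta<1$ with $\vartheta^2>1-\eta$. Let $y=z\kappa$ if $\delta<1/2$, and $y=0$ otherwise. Take a maximizer from Proposition \ref{P2}, truncate it at a large $T\ge1$, and multiply it by $\vartheta$. We obtain $h=g+e$, with $g$ and $e$ supported in $(0,T]$, and $\ell\in\mathcal L$ such that
\[
\|g\|\le\vartheta y,\quad\int e^\pm\le\vartheta r,\quad|h-\ell|\le\vartheta Lu^\beta\text{ on }(0,\infty),\quad\int h\phi_0\ge\vartheta^2R_\delta(y,r).
\]
If $\delta<1/2$, put $H_n=0$. Otherwise let $\bar K$ be the average of $K$ on $(Tp,1)$, and put
\[
H_n=\frac{\vartheta z\,(K-\bar K)\one_{(Tp,1)}}{\sigma(p)\sqrt n}.
\]
In that case (\ref{big}) gives $\sup|H_n|=o(\omega)$, $n\int H_n^2\to\vartheta^2z^2$ and $\int KH_n\sim\vartheta z\sigma(p)/\sqrt n$.\medskip

\emph{Step 1: two laws in $\mathcal F$.} The function $\Lambda_\pm(v)=\int_0^ve^{\pm\omega\ell(s/p)}ds$ is a constant times a power of $v$. Hence $\Lambda_\pm(S_\theta)=S_{\theta_\pm}$, and $\theta_\pm\to\theta$ because $\omega\log p\to0$. With $u=v/p$, define densities on $(0,1)$ by
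\[
f_\pm(v)=\begin{cases}\Lambda_\pm'(v)\big\{1\pm u^{-\beta}(h-\ell)(u)\,\Lambda_\pm(v)^\beta\big\},&v\le Tp,\\ 1+\epsilon_\pm\pm H_n(v),&v>Tp,\end{cases}
\]
where the constants $\epsilon_\pm$ make the integrals one. On $(0,T]$,
\begin{equation}\label{fh}
\pm\{f_\pm(pu)-1\}/\omega\to h(u),\qquad|f_\pm(pu)-1|\le C\omega u^{-\varepsilon}.
\end{equation}
Thus $\epsilon_\pm=O(p\omega)$, and $f_\pm>0$ for large $n$. Let $F_n^\pm$ be the law of $Q(V)$ when $V$ has density $f_\pm$.

This law satisfies (\ref{hall}) with parameter $\theta_\pm$ provided $|f_\pm/\Lambda_\pm'-1|\le L\Lambda_\pm^\beta$. For $v\le Tp$ this holds by construction. For $v>Tp$ we have $\Lambda_\pm(v)\sim v$ uniformly, and
\[
|f_\pm/\Lambda_\pm'-1|\le(1+o(1))\,\omega|\ell(u)|+o(\omega)\le(\vartheta L+o(1))v^\beta .
\]
So $F_n^\pm\in\mathcal F$, and clearly $F_n^\pm\to F_0$ in total variation.

Put $\Gamma_\pm(v)=\int_0^vf_\pm$. Both $f_\pm(v)$ and $\Gamma_\pm(v)/v$ tend to one uniformly for $v\ge p/2$. Consequently, passing from $F_0$ to $F_n^\pm$ changes $Q(p)$ and the first two moments of $K(U\vee p)$ by factors $1+o(1)$. The first moment is bounded and $\liminf\sigma(p)>0$. Hence $\Delta_n$, $\sigma(p)$ and $w_n$ also change by factors $1+o(1)$.\medskip

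\emph{Step 2: their premiums.} By (\ref{fh}), the Cauchy--Schwarz inequality and $1/n\le p\omega^2$,
\[
\{\Gamma_\pm(v)/v-1\}^2\le C\omega^2\min(u^{-2\varepsilon},u^{-1}),\qquad\sup_v|\Gamma_\pm(v)-v|=O(p\omega+n^{-1/2}).
\]
The survival function of $F_n^\pm$ is $\Gamma_\pm(S)$. Using (\ref{psi}), (\ref{kar}) and Fubini's theorem, and then (\ref{K}) and (\ref{fh}), we find
\begin{align*}
\Pi(F_n^\pm)-\Pi(F_0)&=\int_0^1K(f_\pm-1)+O(a(p)\omega^2)+o(p\omega+n^{-1/2})\\
&=\pm\Big\{\Delta_n\int h\phi_0+\int KH_n\Big\}+o(w_n).
\end{align*}
It follows that
\begin{equation}\label{sep}
\Pi(F_n^+)-\Pi(F_n^-)\ge(2\vartheta^2+o(1))\,w_n .
\end{equation}

\emph{Step 3: the adversaries.} Define densities $q_\pm=1\pm E_n$ as follows. If $\delta\ge1/2$, let $E_n=H_n$. If $\delta<1/2$, let $E_n(pu)=\omega g(u)\one_{\{|g(u)|\le\omega^{-1/2}\}}$ for $u\le T$, and let $E_n$ be the constant on $(Tp,1)$ that gives $\int E_n=0$. In the latter case $E_n=0$ when $\kappa=0$. In all cases,
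\[
\sup|E_n|\to0,\qquad n\int E_n^2\to\varsigma^2\quad\text{for some }0\le\varsigma\le\vartheta z .
\]
The difference $f_\pm-q_\pm$ has integral zero and is constant on $(Tp,1)$. Moreover, $\pm(f_\pm-q_\pm)(p\,\cdot)/\omega\to e$ in $L^2(0,T)$. The total variation distance between $f_\pm$ and $q_\pm$ is therefore
\[
p\omega\Big\{\max\Big(\int e^+,\int e^-\Big)+o(1)\Big\}\le p\omega\{\vartheta r+o(1)\}.
\]

If $r>0$, then $m\sim rnp\omega\to\infty$. Couple each $V_i$ maximally with a variable $V_i'$ of density $q_\pm$, independently over $i$. The number of disagreements is binomial with mean at most $(\vartheta+o(1))m$, so it is at most $m$ with probability tending to one. The adversary reports $Y_i=Q(V_i')$ on this event, and otherwise changes nothing.

If $r=0$, then $e=0$ and $\kappa=1$, so $n\int(f_\pm-q_\pm)^2\to0$. The Hellinger distance between the product laws then tends to zero, and no replacement is needed. In both cases, the law of $Y$ is within $o(1)$ in total variation of that of $(Q(V_i'))_{i\le n}$.\medskip

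\emph{Step 4: testing.} By Taylor's formula and Lindeberg's theorem, the log-likelihood ratio $\sum_i\log(q_+/q_-)(V_i')$ tends to $\mathcal N(\pm2\varsigma^2,4\varsigma^2)$ under $q_\pm$. By the Neyman--Pearson lemma, the two error probabilities of any test based on $Y$ sum to at least
\[
2\Phi(-\varsigma)-o(1)\ge2\Phi(-\vartheta z)-o(1).
\]
Apply this to the test that compares $\overline\Pi_n$ with the midpoint of the two premiums. By (\ref{sep}), an error under $F_n^\pm$ implies $\mp(\overline\Pi_n-\Pi)>(1-\eta)w_n$. Since $\Phi(-\vartheta z)>\alpha$, part (b) follows.\hfill$\square$

\subsection{\textbf{Proof of Theorem \ref{T3}}}
Write $p=p_n$, $\omega=p^\beta$ and $u=S_{\theta_n}(x)/p$. Both $m/n$ and $\sqrt{p/n}$ are at most $p\omega$. By (\ref{hall}) and (\ref{W}), if $C$ is large, then on an event of probability arbitrarily close to one,
\begin{equation}\label{ev}
|S_Y-S_{\theta_n}|\le p\omega\{Lu^{1+\beta}+C(1\vee u)^{3/4}\}\qquad\text{for all }x\ge x_0\text{ and all }Y.
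\end{equation}
We work on this event. It gives $M(\widehat\theta)\le M(\theta_n)\le Cp\omega$.

Consider the two points $x$ at which $u=1$ and $u=2$. There $S_Y=pu(1+O(\omega))$, and $S_{\widehat\theta}\to0$ because $\Theta$ is compact. The inequality $|S_Y-S_{\widehat\theta}|\le2LS_{\widehat\theta}^{1+\beta}+Cp\omega$ gives first $S_{\widehat\theta}=O(p)$ and then $S_{\widehat\theta}=pu(1+O(\omega))$ at both points. Since $\log(S_{\widehat\theta}/S_{\theta_n})$ is affine in $\log u$,
\begin{equation}\label{fit}
|\log(S_{\widehat\theta}/S_{\theta_n})|\le C\omega(1+|\log u|),\qquad x\ge x_0 .
\end{equation}

For $1\le u\le1/p$ the right side of (\ref{fit}) tends to zero uniformly. Together with (\ref{ev}), this gives
\[
|S_Y-S_{\widehat\theta}|\le p\omega\{Lu^{1+\beta}+Cu(1+\log u)\}\le2LS_{\widehat\theta}^{1+\beta}
\]
as soon as $u\ge T$, for a large constant $T$. Hence $\check S=S_Y$ on $[0,Q(2Tp))$.

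For $x\ge Q(2Tp)$ we have $u\le3T$. There (\ref{hall}), (\ref{fit}) and the definition of $\check S$ give $|\check S/S-1|\le C\omega u^{-\varepsilon}$. By (\ref{psi}) and (\ref{kar}), this range contributes $O(\Delta_n)$ to $\check\Pi-\Pi$.

On $[0,Q(2Tp))$ apply (\ref{lin}) and (\ref{con}) at the level $2Tp$. Replacing $K(\cdot\vee2Tp)$ by $K(\cdot\vee p)$ costs $O_P(a(p)/\sqrt{np})=O_P(\Delta_n)$. We conclude that, uniformly in $Y$,
\[
\check\Pi-\Pi=\G K(\cdot\vee p_n)+O_P(\Delta_n)+o_P(n^{-1/2}).
\]
The first term has standard deviation $\sigma(p_n)/\sqrt n$, so (\ref{ord}) gives the rate. For $\delta\ge1/2$, that term is asymptotically normal by (\ref{big}) and Lindeberg's theorem. Under (\ref{thr}) this proves (\ref{eff}).

Finally, suppose that (\ref{thr}) fails at $F_0$. By (\ref{big}) we must have $\kappa=0$, so $r=1$ and $R_\delta(0,r)>0$. For small $\eta$, the inequality $z\sigma(p_n)/\sqrt n\le(1-2\eta)w_n$ then holds at $F_0$ along a subsequence. It holds for $F_n^\pm$ with $1-\eta$ in place of $1-2\eta$. An estimator satisfying (\ref{eff}) would make both probabilities in Theorem \ref{T2}(b) at most $\alpha+o(1)$ along that subsequence, which is impossible.\hfill$\square$

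\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beran, J., Schell, D. and Stehl\'{\i}k, M. (2014). The harmonic moment tail index estimator: asymptotic distribution and robustness. \emph{Ann. Inst. Statist. Math.} 66, 193--220.

Bhattacharya, S., Kallitsis, M. and Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. \emph{Electron. J. Stat.} 13, 1872--1925.

Brahimi, B. and Kenioua, Z. (2015). Robust estimator of distortion risk premiums for heavy-tailed losses. arXiv:1502.05017.

Brahimi, B., Meddi, F. and Necir, A. (2012). Bias-corrected estimation in distortion risk premiums for heavy-tailed losses. \emph{Afr. Stat.} 7, 474--490.

Brazauskas, V. and Serfling, R. (2000). Robust and efficient estimation of the tail index of a single-parameter Pareto distribution. \emph{N. Am. Actuar. J.} 4(4), 12--27.

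Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Deme, E., Girard, S. and Guillou, A. (2013). Reduced-bias estimator of the proportional hazard premium for heavy-tailed distributions. \emph{Insurance Math. Econom.} 52, 550--559.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Fabi\'an, Z. (2001). Induced cores and their use in robust parametric estimation. \emph{Comm. Statist. Theory Methods} 30, 537--555.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

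Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.

Jones, B. L. and Zitikis, R. (2003). Empirical estimation of risk measures and related quantities. \emph{N. Am. Actuar. J.} 7(4), 44--54.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.

Mulumudi, D. K., Manupriya, P., Aminian, G. and Raj, A. (2026). On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

Necir, A. and Meraghni, D. (2009). Empirical estimation of the proportional hazard premium for heavy-tailed claim amounts. \emph{Insurance Math. Econom.} 45, 49--58.

Necir, A. and Zitikis, R. (2011). Coupled risk measures and their empirical estimation when losses follow heavy-tailed distributions. arXiv:1105.6031.

Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. Preprint.

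Ouadjed, H. (2018). Estimation of the distortion risk premium for heavy-tailed losses under serial dependence. \emph{Opuscula Math.} 38, 871--882.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.

Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.

Wang, S. (1996). Premium calculation by transforming the layer premium density. \emph{ASTIN Bull.} 26, 71--92.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.
\par}

\end{document}
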